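\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs,mathtools,url}

\newcommand{\re}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\st}{\mathit{s.t.}}
\newcommand{\mom}{\mathrm{mom}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\Sk}{\mathscr{S}_k}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ideal}{Ideal}
\DeclareMathOperator{\QM}{QM}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\capa}{cap}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Convergent Relaxations for Log-Polynomial Optimization]
{Convergent Moment Relaxations for Log-Polynomial Optimization and Their Sharp Uniform Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

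\begin{abstract}
We consider the maximization of a weighted sum of logarithms of polynomials over a compact semialgebraic set. The moment relaxations of Choi, Nie, Tang and Zhong can miss the optimal value by an arbitrary amount, and their asymptotic convergence theorem applies only when the polynomials have a common maximizer. We remove the gap by replacing each scalar logarithm with a matrix logarithm in the same moment variables. The resulting convex relaxations converge under the Archimedean condition alone. Flat truncation by itself certifies their tightness, and it occurs under the standard optimality conditions. For regular constraints, with their products included, the worst-case error per unit weight at order $k$ is $\Theta(1/k)$. The constants do not depend on the number of terms, the weights or the coefficients, and the polynomials may vanish on the feasible set. For positive semidefinite quadratic forms on the unit sphere of $\re^n$, this error is at most $\sqrt{8\pi}\,n/k$.
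\end{abstract}

\maketitle

\section{Introduction}

This paper is about the problem
\begin{equation}\label{eq:problem}
\left\{\begin{array}{rl}
f_{\max}\coloneqq\max\limits_{x\in\re^n} & f(x)=\sum\limits_{i=1}^m a_i\log p_i(x)\\
\st & c_j(x)=0\ (j\in\mc{E}),\\
& c_j(x)\ge 0\ (j\in\mc{I}),
\end{array}\right.
\end{equation}
with polynomials $p_i,c_j$ and real weights $a_i>0$. We write $K$ for the feasible set and $|a|$ for $a_1+\cdots+a_m$. Our standing assumption is that the $p_i$ are nonnegative on $K$ and simultaneously positive at some point of $K$. We set $\log\tau=-\infty$ for $\tau\le0$.

Maximum likelihood estimation in a polynomial model has this form, with $|a|$ equal to the sample size. So does the maximization of a geometric mean of polynomials. When the weights are rational, \eqref{eq:problem} can be turned into a polynomial problem by taking powers or adding variables, and Moment-SOS relaxations apply \cite{Las01,LP10}. The degree or the number of variables then grows with $m$ and with the weights.

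Choi, Nie, Tang and Zhong \cite{CNTZ} avoid this growth with the \emph{log-linear} relaxations
\begin{equation}\label{eq:loglin}
f_{\mom,k}\coloneqq\sup_{y\in\Sk}\ \sum_{i=1}^m a_i\log\langle p_i,y\rangle,
\end{equation}
where $\Sk$ is the usual set of pseudo-moment vectors of order $k$. Their convergence result \cite[Theorem~3.4, Corollary~3.5]{CNTZ} needs the Archimedean condition and a second hypothesis, which forces one point of $K$ to maximize all the $p_i$ at once. Their tightness test \cite[Theorem~4.1]{CNTZ} needs flat truncation and, in addition, equal values of each $p_i$ at all the atoms. Without such hypotheses the limiting gap can be arbitrarily large \cite[Example~3.1]{CNTZ}. They also prove tightness for SOS-concave data, and they reduce the gap in examples by Lagrange multiplier expressions.

For positive semidefinite quadratic forms on the sphere, the first relaxation in \eqref{eq:loglin} had been analyzed by Barvinok \cite{Bar14} and by Yuan and Parrilo \cite{YP}. In the real case its error is at most $1.271|a|$, and this is essentially sharp \cite{YP}. Yuan and Parrilo also propose higher relaxations. Their rounding theorem for these \cite[Theorem~6.7]{YP} concerns the complex sphere and assumes that the relaxation is exact. For polynomial objectives, optimal convergence rates were recently announced in \cite{Opt26}. The constants there depend on the objective or on its degree, so those rates do not give a bound for \eqref{eq:problem} that is uniform in the data.

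\subsection*{Contributions}
We first determine the limit of \eqref{eq:loglin} under the Archimedean condition alone (Proposition~\ref{prop:limit}). It can exceed $f_{\max}$ on an open set of data, so the relaxation has to be changed. We replace $\log\langle p_i,y\rangle$ by a smaller concave function of the same vector $y$. This gives convex relaxations with values $f_{\max}\le f_k\le f_{\mom,k}$, and we prove the following for arbitrary real weights.
\begin{enumerate}
\item[(i)] Under the Archimedean condition, $f_k\to f_{\max}$ (Theorem~\ref{thm:asymp}).
\item[(ii)] If an optimizer has a flat truncation, then $f_k=f_{\max}$ and all its atoms are global maximizers (Theorem~\ref{thm:flat}).
\item[(iii)] Under the Archimedean condition and the standard optimality conditions, every optimizer has a flat truncation for large $k$ (Theorem~\ref{thm:finite}). The optimality conditions hold for almost all data (Proposition~\ref{prop:generic}).
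\item[(iv)] For regular constraints, with their products included, the worst-case error is of exact order $|a|/k$ (Theorem~\ref{thm:rate}). The constants depend only on the constraints and on a degree bound. No relaxation that bounds the $m$ terms separately from the same moments has a better order (Theorem~\ref{thm:lower}).
\item[(v)] For positive semidefinite quadratic forms on the sphere, the error is at most $\sqrt{8\pi}\,n|a|/k$ (Theorem~\ref{thm:psd}).
\end{enumerate}

Several ingredients are borrowed. Variational formulas like \eqref{eq:Lambda} are known in quantum information from Kosaki \cite{Kos86} and from Brown, Fawzi and Fawzi \cite{BFF}. Bach \cite{Bach} used operator perspectives of moment matrices to bound divergences. The polynomials in Lemma~\ref{lem:major} are the Hermite interpolants familiar from Gauss quadrature \cite{GM}, and (iii) is proved by reduction to a theorem of Nie \cite{Nie14}. Reweighting pseudo-moments by squares is a standard rounding device \cite{BKS,YP}, and we use zonal kernels as Fang and Fawzi do \cite{FF21}. The main new step is Lemma~\ref{lem:local}, a rounding estimate that holds uniformly over all polynomials of bounded degree, whatever their zeros.

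Section~\ref{sec:pre} collects the results that we quote. Section~\ref{sec:rel} defines the relaxations and proves convergence. Tightness is studied in Section~\ref{sec:tight} and the rate in Section~\ref{sec:rate}. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:con} discusses what remains open.

\section{Preliminaries}\label{sec:pre}

\subsection*{Notation}
We mostly follow \cite{CNTZ}. The space of polynomials of degree at most $t$ is $\re[x]_t$, and $[x]_t$ is the vector of its monomials, starting with $1$. The norm $\|\cdot\|$ is Euclidean, and $p(K)$ is the image of $K$ under $(p_1,\ldots,p_m)$. Throughout, $d\ge1$ is a fixed integer such that all $p_i$ and $c_j$ have degree at most $2d$.

\subsection{Positive polynomials}
For $J\subseteq\mc{I}$ let $c_J=\prod_{j\in J}c_j$. The preordering $\Pre[c_{\mc{I}}]$ consists of the sums $\sum_J\sigma_Jc_J$ in which each $\sigma_J$ is a sum of squares (SOS). The quadratic module $\QM[c_{\mc{I}}]$ uses only the sets with $|J|\le1$. The \emph{Archimedean condition} asks that $\Ideal[c_{\mc{E}}]+\QM[c_{\mc{I}}]$ contain $R^2-\|x\|^2$ for some $R$. Under this condition, that cone contains every polynomial that is positive on $K$ (Putinar \cite{Put93}). If $K$ is merely compact, the same holds for $\Ideal[c_{\mc{E}}]+\Pre[c_{\mc{I}}]$ (Schm\"udgen \cite{Sch91}).

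\subsection{Moment and localizing matrices}
We identify $y=(y_\alpha)_{|\alpha|\le2k}$ with the functional $q\mapsto\langle q,y\rangle=\sum_\alpha q_\alpha y_\alpha$. Let $M_t[g;y]$ be the matrix of the quadratic form $q\mapsto\langle gq^2,y\rangle$ on $\re[x]_t$. Put $M_t[y]=M_t[1;y]$ and $L_g^{(k)}[y]=M_{k-\lceil\deg(g)/2\rceil}[g;y]$. For $k\ge d$,
\[
\Sk\coloneqq\big\{y:\ y_0=1,\ M_k[y]\succeq0,\ L^{(k)}_{c_j}[y]=0\ (j\in\mc{E}),\ L^{(k)}_{c_j}[y]\succeq0\ (j\in\mc{I})\big\}.
\]
Each fixed element of $\Ideal[c_{\mc{E}}]+\QM[c_{\mc{I}}]$ is nonnegative on $\Sk$ for large $k$. A vector $y\in\Sk$ has a \emph{flat truncation} if
\begin{equation}\label{eq:flat}
r\coloneqq\rank M_t[y]=\rank M_{t-d}[y]\quad\text{for some }t\in[d,k].
\end{equation}
By \cite{CF05} (see also \cite[Theorem~2.7.7]{MPO}), there are then distinct points $v_j\in K$ and weights $\lambda_j>0$ with
\begin{equation}\label{eq:atoms}
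y|_{2t}=\lambda_1[v_1]_{2t}+\cdots+\lambda_r[v_r]_{2t}.
\end{equation}

\subsection{Optimality conditions}
The linear independence constraint qualification condition (LICQC) holds at $u\in K$ if the gradients of the active constraints are independent. At a KKT point, the strict complementarity condition (SCC) says that the active inequalities have nonzero multipliers. The second order sufficiency condition (SOSC) says that the Hessian of the Lagrangian is definite on the orthogonal complement of the active gradients, positive for minimization and negative for maximization. Together these conditions imply strict local optimality. The following is \cite[Theorem~1.1]{Nie14}, combined with weak duality.

\begin{theorem}[Nie]\label{thm:nie}
Assume the Archimedean condition. Let $F$ be a polynomial with minimum $0$ on $K$, and suppose that LICQC, SCC and SOSC hold at each global minimizer. Then $\langle F,y\rangle\ge0$ for all $y\in\Sk$ when $k$ is large.
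\end{theorem}

\section{A relaxation hierarchy with matrix logarithms}\label{sec:rel}

\subsection{The limit of the log-linear relaxations}
When $K$ is compact, the strictly concave function $\sum_ia_i\log b_i$ has a unique maximizer $b^*>0$ on the convex hull of $p(K)$. Its maximum is the number denoted by $f_{\mom}$ in \cite{CNTZ}. The next proof uses the gradient criterion known from mixture likelihoods \cite{Lin83}.

\begin{prop}\label{prop:limit}
Under the Archimedean condition, $f_{\mom,k}\to f_{\mom}$. Moreover, $f_{\mom}=f_{\max}$ if and only if $b^*\in p(K)$.
\end{prop}
\begin{proof}
First order optimality of $b^*$ says that $F=|a|-\sum_ia_ip_i/b_i^*$ is nonnegative on $K$. From $\log\tau\le\tau-1$ we get
\[
\sum_ia_i\log\langle p_i,y\rangle\le f_{\mom}-\langle F,y\rangle\qquad(y\in\Sk).
\]
For $\epsilon>0$, Putinar's theorem applied to $F+\epsilon$ gives $f_{\mom,k}\le f_{\mom}+\epsilon$ for large $k$. Also $f_{\mom,k}\ge f_{\mom}$, since $\Sk$ contains the moments of all probability measures on $K$. The last claim follows from the uniqueness of $b^*$.
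\end{proof}

In \cite[Theorem~3.4]{CNTZ}, the first conclusion is obtained under the extra hypothesis $f_{\mom}=\sum_ia_i\log\max_Kp_i$. This means $b_i^*=\max_Kp_i$ for every $i$, which holds only if the $p_i$ have a common maximizer.

\subsection{A smaller concave objective}
For $\tau\ge0$ and $s>0$,
\begin{equation}\label{eq:scalar}
\log\tau=\int_0^\infty\Big(\frac1{1+s}-\frac1{\tau+s}\Big)ds,\qquad
\frac1{\tau+s}=\max_{q\in\re}\,\big(2q-(\tau+s)q^2\big).
\end{equation}
We let $q$ range over polynomials. Suppose that $p\in\re[x]_{2d}$, $y_0=1$, $M_t[y]\succeq0$ and $M_t[p;y]\succeq0$. Define
\begin{equation}\label{eq:Lambda}
\begin{gathered}
Q_t(s)\coloneqq\sup_{q\in\re[x]_t}\langle2q-(p+s)q^2,y\rangle,\\
\Lambda_t(p;y)\coloneqq\int_0^\infty\Big(\frac1{1+s}-Q_t(s)\Big)ds.
\end{gathered}
\end{equation}
Only moments of degree at most $2t+2d$ are involved. Constant $q$ give $Q_t(s)\ge1/(\langle p,y\rangle+s)$, and $\langle(1-sq)^2,y\rangle\ge0$ gives $Q_t(s)\le1/s$. So $\Lambda_t(p;y)$ is well defined in $[-\infty,\infty)$.

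\begin{lemma}\label{lem:basic}
\textup{(i)} The function $\Lambda_t(p;y)$ is concave in $y$ and nonincreasing in $t$, and $\Lambda_0(p;y)=\log\langle p,y\rangle$.

\textup{(ii)} If $y|_{2t+2d}$ is represented by a measure $\mu$ on $\{p\ge0\}$, then $\Lambda_t(p;y)\ge\int\log p\,d\mu$. Equality holds if the support of $\mu$ consists of $\rank M_t[y]$ points.
\end{lemma}
\begin{proof}
The number $Q_t(s)$ is a supremum of linear functions of $y$ over a set that grows with $t$, and $Q_0(s)=1/(\langle p,y\rangle+s)$. This proves (i). In (ii), \eqref{eq:scalar} gives $Q_t(s)\le\int(p+s)^{-1}d\mu$, and we integrate in $s$. Under the rank condition, every function on the support agrees with some $q\in\re[x]_t$. Taking $q=1/(p+s)$ on the support gives equality.
\end{proof}

Write $M=M_t[y]$ and $L=M_t[p;y]$, and let $\mathbf e$ be the first unit vector. If $M,L\succ0$, then $Q_t(s)=\mathbf e^TM(L+sM)^{-1}M\mathbf e$, and hence
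\[
\Lambda_t(p;y)=\mathbf e^TM^{1/2}\log\big(M^{-1/2}LM^{-1/2}\big)M^{1/2}\mathbf e .
\]
This is one entry of the operator perspective of the logarithm. The associated operator relative entropy cone has a self-concordant barrier \cite{FS23} and efficient semidefinite approximations \cite{FSP19}. Our proofs use only \eqref{eq:Lambda}, which also covers singular matrices.

\begin{lemma}\label{lem:major}
Let $T\subset(0,B]$ be finite and nonempty. There are univariate polynomials $h_0,h_1,\ldots$ with the following properties.
\begin{enumerate}
\item[(i)] For each $\tau\in[0,B]$, the value $h_\ell(\tau)$ decreases to $\log\tau$ as $\ell\to\infty$.
\item[(ii)] Near each $\theta\in T$, we have $h_\ell(\tau)-\log\tau=O(|\tau-\theta|^4)$.
\item[(iii)] If $t\ge2d(2|T|+\ell)$, then $\Lambda_t(p;y)\le\langle h_\ell(p),y\rangle$ for all $p,y$ as in \eqref{eq:Lambda}.
\end{enumerate}
\end{lemma}
\begin{proof}
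Define polynomials in $\tau$ by
\[
\omega(\tau)=(B-\tau)^\ell\prod_{\theta\in T}(\tau-\theta)^2,\qquad
q_s(\tau)=\frac{1-\omega(\tau)/\omega(-s)}{\tau+s}.
\]
Then
\begin{equation}\label{eq:herm}
\frac1{1+s}-2q_s+(\tau+s)q_s^2=\frac1{1+s}-\frac1{\tau+s}+\frac{\omega(\tau)^2}{\omega(-s)^2(\tau+s)}.
\end{equation}
The left side is a polynomial in $\tau$ of degree less than $2\deg\omega$. The right side is integrable over $s>0$ for each $\tau>0$. By interpolation the coefficients are integrable, so the integral is a polynomial $h_\ell$.

For $\tau\in[0,B]$, the last term of \eqref{eq:herm} depends on $\ell$ only through the factor $((B-\tau)/(B+s))^{2\ell}$, which decreases to $0$. Monotone convergence gives (i), also at $\tau=0$. On $(0,\infty)$, the difference $h_\ell-\log$ is $\omega^2$ times a smooth function, which gives (ii). For (iii), take $q=q_s(p)$ in \eqref{eq:Lambda}.
\end{proof}

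\subsection{The hierarchy}
For $k\ge d$, our relaxation of order $k$ is the convex problem
\begin{equation}\label{eq:new}
\left\{\begin{array}{rl}
f_k\coloneqq\sup\limits_y&\sum\limits_{i=1}^ma_i\Lambda_{k-d}(p_i;y)\\
\st&y\in\Sk,\quad M_{k-d}[p_i;y]\succeq0\ (i=1,\ldots,m).
\end{array}\right.
\end{equation}
For $k=d$ it coincides with \eqref{eq:loglin}. The sizes of its matrices do not depend on $m$ or on the weights. Lemma~\ref{lem:basic} gives
\[
f_{\max}\le f_{k+1}\le f_k\le f_{\mom,k}.
\]

\begin{theorem}\label{thm:asymp}
Under the Archimedean condition, $f_k\to f_{\max}$ as $k\to\infty$.
\end{theorem}
\begin{proof}
Let $B$ bound all the $p_i$ on $K$, and apply Lemma~\ref{lem:major} with any $T$. The polynomials
\begin{equation}\label{eq:Fl}
F_\ell\coloneqq f_{\max}-\sum_ia_ih_\ell(p_i)
\end{equation}
increase on $K$ to $f_{\max}-f\in[0,\infty]$. For fixed $\ell$ and large $k$, every feasible $y$ satisfies
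\begin{equation}\label{eq:lin}
\sum_ia_i\Lambda_{k-d}(p_i;y)\le f_{\max}-\langle F_\ell,y\rangle.
\end{equation}
Given $\epsilon>0$, the relatively open sets $\{x\in K:F_\ell(x)>-\epsilon\}$ increase and cover the compact set $K$. So $F_\ell+\epsilon>0$ on $K$ for some $\ell$. Putinar's theorem and \eqref{eq:lin} give $f_k\le f_{\max}+\epsilon$ for large $k$.
\end{proof}

\section{Tightness analysis}\label{sec:tight}

\subsection{Certifying tightness}
For \eqref{eq:loglin}, a flat optimizer may give a wrong value and wrong points \cite[Example~4.3]{CNTZ}. This cannot happen for \eqref{eq:new}.

\begin{theorem}\label{thm:flat}
Suppose that an optimizer $y$ of \eqref{eq:new} satisfies \eqref{eq:flat}. Then $f_k=f_{\max}$, and all the points $v_j$ in \eqref{eq:atoms} are global maximizers of \eqref{eq:problem}.
\end{theorem}
\begin{proof}
The measure $\sum_j\lambda_j\delta_{v_j}$ represents $y|_{2t}$ and has $\rank M_{t-d}[y]$ atoms. By Lemma~\ref{lem:basic},
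\begin{equation}\label{eq:flatbound}
\sum_ia_i\Lambda_{k-d}(p_i;y)\le\sum_ia_i\Lambda_{t-d}(p_i;y)=\sum_j\lambda_jf(v_j)\le f_{\max}.
\end{equation}
The left side is $f_k\ge f_{\max}$, so equality holds throughout.
\end{proof}

\subsection{Finite convergence}

\begin{theorem}\label{thm:finite}
Assume the Archimedean condition, and suppose that LICQC, SCC and SOSC hold at every global maximizer of \eqref{eq:problem}. Then for all large $k$ we have $f_k=f_{\max}$, the value is attained, and every optimizer of \eqref{eq:new} has a flat truncation.
\end{theorem}
\begin{proof}
The set $S$ of maximizers is compact and discrete, hence finite. Define $F_\ell$ by \eqref{eq:Fl} with $T=\{p_i(u):u\in S,\ 1\le i\le m\}$. At each $u\in S$, all the $F_\ell$ have the same value, gradient and Hessian as $f_{\max}-f$.

Let $\{g_j\}$ be a Gr\"obner basis, for a graded order, of the ideal of polynomials vanishing on $S$. Put $G=\sum_jg_j^2$. Both $G$ and $\nabla G$ vanish on $S$. Hence there is $\epsilon_0>0$ such that, for all $\ell$ and all $0\le\epsilon\le\epsilon_0$, each $u\in S$ is a KKT point for minimizing $F_\ell-\epsilon G$ on $K$ and satisfies SCC and SOSC. In particular, $F_0-\epsilon_0G>0$ on $(K\cap U)\setminus S$ for some open set $U\supseteq S$.

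On the compact set $K\setminus U$, the $F_\ell$ increase to a positive limit. We can therefore choose $\ell$, and then $\epsilon\in(0,\epsilon_0]$, such that $F\coloneqq F_\ell-\epsilon G$ is positive there. Since $F\ge F_0-\epsilon_0G$ on $K$, the polynomial $F$ is positive on $K\setminus S$ and zero on $S$. Theorem~\ref{thm:nie} and \eqref{eq:lin} now give, for large $k$ and all feasible $y$,
\[
\sum_ia_i\Lambda_{k-d}(p_i;y)\le f_{\max}-\epsilon\langle G,y\rangle.
\]
Thus $f_k=f_{\max}$, and $[u]_{2k}$ is optimal for each $u\in S$.

If $y$ is any optimizer, then $\langle g_j^2,y\rangle=0$ for all $j$. The Cauchy--Schwarz inequality gives $\langle g_jq,y\rangle=0$ for $\deg q\le k$. So $y$ annihilates all polynomials of degree at most $k$ that vanish on $S$, which means $y|_k=\sum_{u\in S}\lambda_u[u]_k$ for some real $\lambda_u$. For $|S|\le t\le k/2$, the vectors $[u]_t$ are independent, and $\rank M_t[y]$ is the number of nonzero $\lambda_u$. Hence \eqref{eq:flat} holds with $t=|S|+d$ once $k\ge2t$.
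\end{proof}

The optimality conditions hold for almost all data. In the second case below only the weights vary, which is the natural setting for a fixed statistical model.

\begin{prop}\label{prop:generic}
Suppose that LICQC holds on $K$. Then SCC and SOSC hold at every global maximizer of \eqref{eq:problem} in each of the following cases.
\begin{enumerate}
\item[(i)] The polynomial $p_1$ is replaced by $p_1+b_0+b^Tx$, for almost every $(b_0,b)$ that preserves the standing assumption.
\item[(ii)] The weight vector lies outside a null set, provided that the vectors $\nabla p_i(x)$ and $\nabla c_j(x)$ $(j\in\mc{E})$ span $\re^n$ at each $x\in K$ with $f(x)>-\infty$.
\end{enumerate}
\end{prop}
\begin{proof}
For $J\subseteq\mc{I}$, let $X_J$ be the manifold of points at which the $c_j$ $(j\in\mc{E}\cup J)$ vanish and have independent gradients. View $d(f|_{X_J})$ as a section of the cotangent bundle that depends on the parameter $(b_0,b)$ or $a$. Restrict it to the open set of points and parameters where all $p_i>0$ and, in case (ii), the spanning condition holds.

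Its derivative in the parameter maps onto each fiber. In case (i), a variation $(\dot b_0,\dot b)$ with $\dot b_0+\dot b^Tx=0$ changes $\nabla f(x)$ by a positive multiple of $\dot b$. In case (ii), $\partial_{a_i}\nabla f=\nabla p_i/p_i$. By the parametric transversality theorem, for almost every parameter the zeros of each section are nondegenerate and avoid the hypersurfaces $X_{J\cup\{j\}}$, $j\notin J$.

Let $u$ be a maximizer with active set $J$. If the multiplier of some $j\in J$ were zero, then $u\in X_J$ would be a critical point of $f$ on $X_{J\setminus\{j\}}$, which is excluded. So SCC holds. Finally, $u$ is a nondegenerate local maximizer on $X_J$, which is SOSC.
\end{proof}

\section{The worst-case convergence rate}\label{sec:rate}

The orders needed in Theorems~\ref{thm:asymp} and~\ref{thm:finite} depend on the instance. We now give a bound that does not. The difficulty is that the zeros of $p_1,\ldots,p_m$ can become dense in $K$ as $m$ grows, so the objectives have no common modulus of continuity, even near their maximizers.

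Call the constraints \emph{regular} if $K$ is compact and infinite, LICQC holds at every point of $K$, and either $\mc{E}=\emptyset$ or $K$ is connected. The usual descriptions of balls, spheres, boxes, simplices and their products are regular. Let $f_k^{\pre}$ be the value of \eqref{eq:new} with the additional constraints
\begin{equation}\label{eq:products}
L^{(k)}_{c_J}[y]\succeq0,\qquad L^{(k)}_{p_ic_J}[y]\succeq0\qquad(\emptyset\ne J\subseteq\mc{I},\ 1\le i\le m),
\end{equation}
where products of degree above $2k$ are omitted. Then $f_{\max}\le f_k^{\pre}\le f_k$, and $f_k^{\pre}=f_k$ when $\mc{I}=\emptyset$. The number of matrix constraints is still linear in $m$.

\begin{theorem}\label{thm:rate}
Fix regular constraints and the degree bound $d$. There are constants $C$ and $k_0$ such that
\[
\frac1{Ck}\le\sup\frac{f_k^{\pre}-f_{\max}}{|a|}\le\frac Ck\qquad(k\ge k_0).
\]
The supremum is over all $m$, all positive weights, and all $p_1,\ldots,p_m\in\re[x]_{2d}$ that satisfy the standing assumption.
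\end{theorem}

For the upper bound we lift $K$ to a smooth subvariety of a sphere, split $y$ into pieces concentrated at scale $1/k$, and round each piece. Below, $C$ denotes positive constants that may change from line to line. They never depend on $k$, $m$, the weights or the $p_i$.

\subsection{Partitions of unity}
Let $\mathbb S=\{w\in\re^N:\|w\|=R\}$ with $N\ge2$. A polynomial that vanishes on $\mathbb S$ is a multiple of $R^2-\|w\|^2$. We apply definition \eqref{eq:Lambda} also to functionals $\mc{L}$ on polynomials in $w$.

\begin{lemma}\label{lem:partition}
Let $\mc{L}$ and $p$ be as in \eqref{eq:Lambda}, and suppose that $\mc{L}$ annihilates the multiples of $R^2-\|w\|^2$ of degree at most $2t+2d$. Let $\sigma_j\in\re[w]_t$ be finitely many squares with $\sum_j\sigma_j=1$ on $\mathbb S$. Put $\lambda_j=\mc{L}(\sigma_j)$, and $\mc{L}_j(q)=\mc{L}(\sigma_jq)/\lambda_j$ when $\lambda_j>0$. Then $\sum_j\lambda_j=1$ and
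\[
\Lambda_t(p;\mc{L})\le\sum_{j:\,\lambda_j>0}\lambda_j\log\mc{L}_j(p).
\]
\end{lemma}
\begin{proof}
The first claim is clear. For $q=\sum_jb_j\sigma_j$ with real $b_j$, the polynomial
\[
\Big(\sum_j\sigma_j\Big)\Big(\sum_jb_j^2\sigma_j\Big)-q^2=\sum_{i<j}(b_i-b_j)^2\sigma_i\sigma_j
\]
is SOS of degree at most $2t$. Therefore
\[
\mc{L}\big(2q-(p+s)q^2\big)\ge\sum_j\big(2b_j\lambda_j-b_j^2\mc{L}((p+s)\sigma_j)\big).
\]
Take $b_j=1/(\mc{L}_j(p)+s)$ if $\lambda_j>0$, and $b_j=0$ otherwise. This gives $Q_t(s)\ge\sum_j\lambda_j/(\mc{L}_j(p)+s)$. Now integrate, using \eqref{eq:scalar}.
\end{proof}

\begin{lemma}\label{lem:kernel}
Fix $\mathbb S$ and an integer $\kappa\ge1$. For each $t\ge1$ there are squares $\sigma_j\in\re[w]_t$, points $z_j\in\mathbb S$ and a number $\beta\le Ct^{-2\kappa}$ such that
\[
\sum_j\sigma_j(w)=1,\qquad\sum_j\sigma_j(w)\|w-z_j\|^{2\kappa}=\beta\qquad(w\in\mathbb S).
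\]
\end{lemma}
\begin{proof}
We may take $R=1$. Let $b=N+\kappa$ and $\ell=\lfloor t/(2b)\rfloor+1$. The Jackson kernel $\psi(\cos\theta)=(\sin(\ell\theta/2)/\sin(\theta/2))^{2b}$ is a polynomial in $\cos\theta$ of degree $b(\ell-1)\le t/2$. By rotation invariance, the integrals
\[
I_i=\int_{\mathbb S}\psi(w^Tz)^2\|w-z\|^{2i}\,dz\qquad(i=0,\kappa)
\]
do not depend on $w\in\mathbb S$. We have $\psi^2\le\min(\ell,\pi/\theta)^{4b}$ on $[0,\pi]$, and $\psi^2\ge(2\ell/\pi)^{4b}$ on $[0,\pi/\ell]$. Integration against $\sin^{N-2}\theta\,d\theta$ gives
\[
I_0\ge C^{-1}\ell^{4b-N+1},\qquad I_\kappa\le C\ell^{4b-N+1-2\kappa}.
\]
By Carath\'eodory's theorem, there is a cubature rule with nodes $z_j\in\mathbb S$ and weights $\gamma_j>0$ that is exact in degree $t+2\kappa$. Put $\sigma_j=\gamma_j\psi(w^Tz_j)^2/I_0$ and $\beta=I_\kappa/I_0$.
\end{proof}

\subsection{Rounding a concentrated functional}
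Let the constraints be regular. Then
\begin{equation}\label{eq:identity}
\begin{gathered}
\text{a polynomial that vanishes on a nonempty}\\
\text{relatively open subset of $K$ vanishes on $K$.}
\end{gathered}
\end{equation}
Indeed, by LICQC, $K$ is analytically equivalent near each of its points to a set $[0,1)^i\times(-1,1)^j$. If $\mc{E}=\emptyset$, the subset in \eqref{eq:identity} thus has interior points in $\re^n$. In general, the points near which the polynomial vanishes on $K$ form an open and closed subset of $K$, which settles the connected case.

Assume $0\notin\mc{E}\cup\mc{I}$, and choose $R$ such that $c_0\coloneqq R^2-\|x\|^2-\sum_{j\in\mc{I}}c_j$ is positive on $K$. Introduce slack variables $\xi_j$ for $j\in\mc{I}_0\coloneqq\mc{I}\cup\{0\}$, and write $w=(x,\xi)\in\re^N$. Let
\[
\varphi=\big((c_j)_{j\in\mc{E}},\,(c_j-\xi_j^2)_{j\in\mc{I}_0}\big),\qquad Z=\{w\in\re^N:\varphi(w)=0\}.
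\]
The set $Z$ projects onto $K$. It lies in $\mathbb S$, because
\begin{equation}\label{eq:sphere}
R^2-\|w\|^2=\sum_{j\in\mc{I}_0}(c_j-\xi_j^2).
\end{equation}
The Jacobian of $\varphi$ has full row rank on $Z$: a linear relation among its rows cannot involve an index with $\xi_j\ne0$, and LICQC applies to the other rows. So $Z$ is a compact manifold of dimension $\nu=n-|\mc{E}|$. Since $K$ is infinite, $\nu\ge1$. The slack variables are used only in the proof.

\begin{lemma}\label{lem:local}
There are an integer $\kappa\ge d$ and a constant $C$ with the following property. Let $\mc{L}$ be a functional on $\re[w]_{2\kappa}$ with $\mc{L}(1)=1$ that is nonnegative on squares and annihilates the multiples of each $\varphi_j$. Suppose that $\mc{L}(\|w-z\|^{2\kappa})\le\rho^{2\kappa}$ for some $z\in\mathbb S$ and $\rho\ge0$. Then every instance in Theorem~\ref{thm:rate} satisfies
\[
\sum_ia_i\log|\mc{L}(p_i)|\le f_{\max}+C|a|\rho.
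\]
\end{lemma}

The idea is to bound $\log|\mc{L}(p)|$ by an average of $\log|p|$ over nearby complex points, with a distribution that does not depend on $p$.

\begin{proof}
\emph{Step 1: a compact family of holomorphic functions.}
In $\re[x]_{2d}$, fix a complement of the subspace of polynomials that vanish on $K$. Let $\mc{P}$ be the compact set of its elements with $\max_K|p|=1$.

For each $v_0\in Z$, choose $\nu$ coordinates $\tau(w)$ such that $w\mapsto(\tau(w),\varphi(w))$ has an invertible Jacobian at $v_0$. For some $r>0$, the local inverse $\Psi$ is holomorphic and bounded on the polydisc of radius $4r$ about $(\tau(v_0),0)$, and it is real at real points. We call the image under $\Psi$ of the concentric real open cube of half-side $r$ a chart. Fix finitely many charts that cover $Z$. Consider the functions
\begin{equation}\label{eq:g}
g(\zeta)=p\big(\Psi(\bar\tau+r\zeta,0)\big)=\sum_\alpha g_\alpha\zeta^\alpha,
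\end{equation}
where $\Psi$ belongs to one of these charts, $p\in\mc{P}$, and $\bar\tau\in\re^\nu$ satisfies $\|\bar\tau-\tau(v_0)\|_\infty\le r$. They are uniformly bounded on the polydisc of radius $2$, so $\sum_\alpha|g_\alpha|\le C$.

No such $g$ is identically zero. Otherwise $p$ would vanish on a nonempty open subset of $Z$. Every point of $Z$ lies on a continuous section $x\mapsto(x,(\pm\sqrt{c_j(x)})_j)$ over $K$, so \eqref{eq:identity} would give $p|_K=0$. The parameters of \eqref{eq:g} range over a compact set, and each $g_\alpha$ depends continuously on them. Hence there is an integer $D\ge2$ with $\max_{|\alpha|\le D}|g_\alpha|\ge1/D$ for all $g$.

\emph{Step 2: averages over tori.}
For $0<\delta\le1$, let $A_g(\delta)$ be the mean of $\log|g|$ over the torus $|\zeta_1|=\cdots=|\zeta_\nu|=\delta$, and let
\[
H_g(\delta)=\max_{|\alpha|\le D}|g_\alpha|\delta^{|\alpha|}\ge\delta^D/D .
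\]
We claim that
\begin{equation}\label{eq:means}
A_g(\delta)\ge\log|g_0|,\qquad A_g(\delta)\ge\log H_g(\delta)-C.
\end{equation}
The first bound is the sub-mean inequality. For the second, put $G(\zeta)=g(\delta\zeta)/H_g(\delta)$. Its coefficients of order at most $D$ have maximal modulus $1$, and the moduli of the others sum to at most $C\delta^{D+1}/H_g(\delta)\le C$. Thus $|G|\le C_1$ on the closed unit polydisc, for a uniform constant $C_1$. By Cauchy's estimate, $|G|\ge2^{-D}$ at some point of the torus of radius $1/2$. The Poisson kernel of the unit polydisc at that point is at least $3^{-\nu}$. Since $\log|G/C_1|$ is nonpositive and plurisubharmonic,
\[
\log(2^{-D}/C_1)\le3^{-\nu}\big(A_g(\delta)-\log H_g(\delta)-\log C_1\big).
\]
This proves \eqref{eq:means}.

\emph{Step 3: the choice of $\kappa$.}
If $\sigma$ is SOS, then so is $\sigma^{j-1}(\sigma-b)^2$ for every real $b$. Hence the numbers $\mc{L}(\sigma^j)$ form a log-convex sequence, and $\mc{L}(\sigma^j)^{1/j}$ is nondecreasing as long as it is defined. Apply this to $\sigma=\|w-z\|^2$. Since $\sigma^{|\alpha|}-(w-z)^{2\alpha}$ is SOS, the Cauchy--Schwarz inequality gives
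\begin{equation}\label{eq:moments}
|\mc{L}((w-z)^\alpha)|\le\rho^{|\alpha|}\qquad(|\alpha|\le\kappa).
\end{equation}
If $q\in\re[x]_{2d}$ vanishes on $K$, the Real Nullstellensatz \cite{BCR} gives $q^{2j}+\sigma\in\Ideal[\varphi]$ for some $j\ge1$ and some SOS $\sigma$. For large $\kappa$ this forces $\mc{L}(q^{2j})=0$, and so $\mc{L}(q)=0$. Fix $\kappa\ge2dD$ so large that this argument applies to a basis of such $q$.

Both sides of the desired inequality now depend only on the restrictions $p_i|_K$. After scaling, we may assume that $p_i\in\mc{P}$ and $|a|=1$. Then $f_{\max}\le0$. We may also assume $\rho>0$, as the case $\rho=0$ follows by a limit.

\emph{Step 4: growth away from the real points.}
Fix a chart and a point $\bar\tau$, and let $g_i$ be the function \eqref{eq:g} for $p_i$. The plurisubharmonic function $F=\sum_ia_i\log|g_i|$ is at most a uniform constant $B\ge0$ on the closed unit polydisc, and at most $f_{\max}$ on $[-1,1]^\nu$.

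In the upper half of the unit disc, the harmonic measure of the semicircle is $\frac2\pi\arg\frac{1+\zeta}{1-\zeta}\le2|\zeta|$, and the lower half is symmetric. So a subharmonic function that is at most $0$ on the closed disc and at most $-b\le0$ on $[-1,1]$ is at most $-b(1-2|\zeta|)$ at $\zeta$. Apply this to $F-B$, one variable at a time. On the polydisc of radius $\delta\le1/2$ we obtain $F-B\le-(B-f_{\max})(1-2\delta)^\nu$. Consequently
\[
\sum_ia_iA_{g_i}(\delta)\le f_{\max}+2\nu\delta(B-f_{\max}),
\]
and this is trivially true for $1/2<\delta\le1$ too. For $\delta=1/(4\nu)$, the left side is at least $-C$ by \eqref{eq:means}, and the right side is $(f_{\max}+B)/2$. We conclude that
\begin{equation}\label{eq:growth}
f_{\max}\ge-C,\qquad\sum_ia_iA_{g_i}(\delta)\le f_{\max}+C\delta\quad(0<\delta\le1).
\end{equation}
By \eqref{eq:moments}, $\log|\mc{L}(p_i)|\le C+2d\rho$. Together with $f_{\max}\ge-C$, this proves the lemma when $\rho$ exceeds any fixed positive number. From now on $\rho$ is small.

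\emph{Step 5: a Taylor expansion without linear term.}
Let $u=\mc{L}(w)\in\re^N$. From \eqref{eq:moments} and $\mc{L}(\varphi)=0$ we get $\|u-z\|\le C\rho$ and $\|\varphi(z)\|\le C\rho$, and hence $\|\varphi(u)\|\le C\rho$. By compactness, $u$ lies in one of the charts when $\rho$ is small enough. In that chart put $\bar\tau=\tau(u)$ and $v=\Psi(\bar\tau,0)$. Since $u=\Psi(\bar\tau,\varphi(u))$, we have $\|u-v\|\le C\rho$. Thus
\begin{equation}\label{eq:centered}
\mc{L}(\tau(w)-\bar\tau)=0,\qquad|\mc{L}((w-v)^\alpha)|\le C\rho^{|\alpha|}\quad(|\alpha|\le\kappa).
\end{equation}
Let $p\in\mc{P}$, and let $g$ be given by \eqref{eq:g}. Expanding $p\circ\Psi$ at $(\bar\tau,0)$ gives
\[
p=\sum_{|\alpha|+|\beta|\le D}\gamma_{\alpha\beta}\,(\tau(w)-\bar\tau)^\alpha\varphi(w)^\beta+\tilde p(w),
\]
with $|\gamma_{\alpha\beta}|\le C$ and $\gamma_{\alpha0}=r^{-|\alpha|}g_\alpha$. The remainder $\tilde p$ is a polynomial of degree at most $2dD$ with bounded coefficients, and $\tilde p(w)=O(\|w-v\|^{D+1})$. The functional $\mc{L}$ annihilates the terms with $\beta\ne0$, and also those with $\beta=0$ and $|\alpha|=1$. For $\rho\le\delta\le1$, \eqref{eq:centered} therefore yields
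\[
|\mc{L}(p)-g_0|\le C\sum_{2\le|\alpha|\le D}|g_\alpha|\rho^{|\alpha|}+C\rho^{D+1}\le C(\rho/\delta)^2H_g(\delta).
\]
By \eqref{eq:means}, there is a uniform constant $C_2\ge1$ such that $\rho_1\coloneqq C_2\rho$ satisfies
\begin{equation}\label{eq:taylor}
|\mc{L}(p)-g_0|\le(\rho_1/\delta)^2\exp A_g(\delta)\qquad(\rho\le\delta\le1).
\end{equation}
We may assume $\rho_1\le1$.

\emph{Step 6: averaging over the radius.}
For $0<\theta<1$, let $\delta(\theta)=\min(1,\rho_1/\sqrt\theta)\in[\rho,1]$. We claim that
\begin{equation}\label{eq:jensen}
\log|\mc{L}(p)|\le\int_0^1A_g(\delta(\theta))\,d\theta+\rho_1^2.
\end{equation}
If $|\mc{L}(p)|\le|g_0|$, this follows from \eqref{eq:means}. Otherwise write $|g_0|=(1-\epsilon)|\mc{L}(p)|$ with $0<\epsilon\le1$. Since $(\rho_1/\delta(\theta))^2=\max(\theta,\rho_1^2)$, the bounds \eqref{eq:means} and \eqref{eq:taylor} give
\[
A_g(\delta(\theta))-\log|\mc{L}(p)|\ge\log\max(1-\epsilon,\epsilon/\theta)-\log\max(1,\rho_1^2/\theta).
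\]
The subtracted term has integral $\rho_1^2$. If $\epsilon\le1/2$, the first term on the right has integral $\log(1-\epsilon)+\epsilon/(1-\epsilon)\ge0$. If $\epsilon\ge1/2$, it has integral $1+\log\epsilon>0$. This proves \eqref{eq:jensen}.

The chart, the point $\bar\tau$ and the function $\delta(\theta)$ do not depend on $p$. So we can sum \eqref{eq:jensen} over the $p_i$ with weights $a_i$ and apply \eqref{eq:growth}. Since $\int_0^1\delta(\theta)\,d\theta\le2\rho_1$, the sum is at most $f_{\max}+C\rho$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rate}]
Replacing each $\xi_j^2$ by $c_j$ reduces $q\in\re[w]$ to a unique expression $\sum_{J\subseteq\mc{I}_0}q_J(x)\prod_{j\in J}\xi_j$. Put $\pi(q)=q_\emptyset$. The map $\pi$ is $\re[x]$-linear and satisfies $\deg\pi(q)\le d\deg q$. It annihilates the multiples of each $c_j-\xi_j^2$, and by \eqref{eq:sphere} those of $R^2-\|w\|^2$. Moreover,
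\begin{equation}\label{eq:pi}
\pi(q^2)-\pi(q)^2=\sum_{\emptyset\ne J\subseteq\mc{I}_0}c_Jq_J^2.
\end{equation}
By Schm\"udgen's theorem, $c_0\in\Ideal[c_{\mc{E}}]+\Pre[c_{\mc{I}}]$. Substituting one fixed representation of $c_0$ writes \eqref{eq:pi} as an element of this cone, with all terms of degree at most $2d\deg q+C$.

Let $y$ be feasible for \eqref{eq:new} and \eqref{eq:products}. Take $\kappa$ from Lemma~\ref{lem:local}, and let $t=\lfloor k/d\rfloor-C_3$ for a sufficiently large integer constant $C_3$. Define $\mc{L}(q)=\langle\pi(q),y\rangle$ on $\re[w]_{2t+2\kappa}$. This functional annihilates the multiples of each $\varphi_j$. By \eqref{eq:pi}, it is nonnegative on squares and on their products with $p_i$. For $q\in\re[w]_t$, \eqref{eq:pi} also gives
\[
\mc{L}\big(2q-(p_i+s)q^2\big)\le\big\langle2\pi(q)-(p_i+s)\pi(q)^2,y\big\rangle.
\]
Since $\deg\pi(q)\le k-d$, it follows that $\Lambda_{k-d}(p_i;y)\le\Lambda_t(p_i;\mc{L})$.

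Apply Lemma~\ref{lem:partition} with the partition from Lemma~\ref{lem:kernel}, and keep only the indices with $\lambda_j>0$. Put $\rho_j=\mc{L}_j(\|w-z_j\|^{2\kappa})^{1/(2\kappa)}$. Then $\sum_j\lambda_j\rho_j^{2\kappa}\le\beta$, so $\sum_j\lambda_j\rho_j\le C/t$. Lemma~\ref{lem:local} applies to each $\mc{L}_j$ and gives
\[
\sum_ia_i\Lambda_{k-d}(p_i;y)\le\sum_j\lambda_j\sum_ia_i\log\mc{L}_j(p_i)\le f_{\max}+C|a|/t.
\]
Finally, $t\ge k/(2d)$ for large $k$.
\end{proof}

\subsection{A matching lower bound}
The order $1/k$ is known for one-sided $L^1$ approximation of the logarithm on the circle \cite{CV10}. We show that a similar obstruction exists on every infinite feasible set.

\begin{theorem}\label{thm:lower}
Let $K$ be compact and infinite. There is a constant $C$ such that, for each $k\ge1$, there are an instance of \eqref{eq:problem} with quadratic $p_i$ and $|a|=1$, and probability measures $\mu_1,\ldots,\mu_m$ on $K$ with the same moments up to degree $2k$, for which
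\[
\sum_ia_i\int\log p_i\,d\mu_i\ge f_{\max}+\frac1{Ck}.
\]
\end{theorem}

The common moment vector $y$ is feasible for \eqref{eq:new} and \eqref{eq:products}. So Lemma~\ref{lem:basic}(ii) gives the lower bound in Theorem~\ref{thm:rate}. The same bound holds if each $\Lambda_{k-d}(p_i;y)$ is replaced by any function of $y$ that dominates $\int\log p_i\,d\mu$ for all representing measures $\mu$ on $K$. Polynomial majorants of $\log p_i$ of degree $2k$ are an example.

\begin{proof}
We may assume that the projection $E$ of $K$ to the $x_1$-axis is infinite. It is a finite union of compact intervals and points. We use the following classical facts about its equilibrium measure $\mu_E$ \cite{Ran95,ST97}. The logarithmic potential of $\mu_E$ is continuous, and
\[
\iint\log|\tau-b|\,d\mu_E(\tau)\,d\mu_E(b)=\log\capa E.
\]
The measure has a density $\varrho$, which is continuous and at least some $\varrho_0>0$ on a compact interval $\Delta$ of positive length. If $b_1,\ldots,b_m$ are Fekete points of $E$, then as $m\to\infty$ their normalized counting measures converge weakly to $\mu_E$, and $\max_{\tau\in E}\prod_i|\tau-b_i|^{1/m}\to\capa E$.

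Take $p_i=(x_1-b_i)^2$ and $a_i=1/m$. Then $f_{\max}\to2\log\capa E$ as $m\to\infty$.

Choose a semialgebraic map $\gamma:E\to K$ with $\gamma_1(\tau)=\tau$. Its image lies in an algebraic curve, whose Hilbert polynomial is linear. So the space $V=\{q\circ\gamma:q\in\re[x]_{2k}\}$ has dimension at most $Ck$. Split $\Delta$ into $M=2\dim V$ consecutive intervals of equal length $\delta$. Let $\chi_j$ be $1$ on the left half of the $j$th interval, $-1$ on its right half, and $0$ elsewhere. Let $\Pi$ be the orthogonal projection of $\re^M$ onto the space of vectors $v$ for which $\sum_jv_j\chi_j$ is orthogonal to $V$ in $L^2(d\tau)$. Then $\tr\Pi\ge M/2$ and $|\Pi_{jl}|\le1$. For $b\in\Delta$ define
\[
d\nu_b(\tau)=d\mu_E(\tau)-\frac{\varrho_0^2}{\varrho(b)}\sum_{j,l}\Pi_{jl}\chi_j(\tau)\chi_l(b)\,d\tau,
\]
and put $\nu_b=\mu_E$ for $b\notin\Delta$. Each $\nu_b$ is a probability measure that agrees with $\mu_E$ on $V$. Let $\mu_i$ be the image of $\nu_{b_i}$ under $\gamma$. These measures have the same moments up to degree $2k$.

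The function $b\mapsto\int\log|\tau-b|\,d\nu_b(\tau)$ is bounded on $E$ and continuous outside a finite set. For fixed $k$ and $m\to\infty$, it follows that
\[
\sum_ia_i\int\log p_i\,d\mu_i-f_{\max}\longrightarrow2\varrho_0^2\tr(\Pi G),
\]
where $G_{jl}=-\iint\chi_j(\tau)\chi_l(b)\log|\tau-b|\,d\tau\,db$. The $\chi_j$ have mean zero, so the Fourier formula for the logarithmic energy gives
\[
v^TGv=\frac{\delta^2}2\int_\re\Big|\sum_jv_je^{-\mathrm ij\omega}\Big|^2\,\frac{16\sin^4(\omega/4)}{|\omega|^3}\,d\omega\ge C^{-1}\delta^2\|v\|^2.
\]
For the inequality, restrict the integral to $[\pi,3\pi]$ and use Parseval's identity. Hence $\tr(\Pi G)\ge C^{-1}\delta^2M\ge1/(Ck)$. Any sufficiently large $m$ gives the required instance.
\end{proof}

\subsection{Quadratic forms on the sphere}
In the setting of \cite{Bar14,YP}, their Gaussian rounding can replace Lemma~\ref{lem:local}, and the constant becomes explicit.

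\begin{theorem}\label{thm:psd}
Let $n\ge2$ and $d=1$, let the only constraint be $\|x\|^2=1$, and let $p_i=x^TA_ix$ with nonzero matrices $A_i\succeq0$. Then
\[
f_k-f_{\max}\le\sqrt{8\pi}\,\frac{n}{k}\,|a|\qquad(k\ge1).
\]
\end{theorem}
\begin{proof}
Assume $|a|=1$. Let $X\succeq0$ have trace $1$ and largest eigenvalue $1-\rho^2$. Let $g$ be a centered Gaussian vector with covariance $X$, and let $\eta$ be a standard normal variable. Diagonalization and the concavity of the logarithm give
\[
\mathbb E\log(g^TA_ig)\ge\log\tr(A_iX)+\mathbb E\log\eta^2,\qquad
\mathbb E\log\|g\|^2\le\mathbb E\log(\eta^2+\rho^2).
\]
Also $\mathbb E\log(1+\rho^2/\eta^2)\le(2\pi)^{-1/2}\int_\re\log(1+\rho^2/\tau^2)\,d\tau=\sqrt{2\pi}\,\rho$. Since $f(g/\|g\|)\le f_{\max}$, we obtain
\begin{equation}\label{eq:gauss}
\sum_ia_i\log\tr(A_iX)\le f_{\max}+\sqrt{2\pi}\,\rho.
\end{equation}

Next we choose a partition. For a unit vector $x$ and a uniformly distributed unit vector $z$, the variable $u=1-(x^Tz)^2$ has density proportional to $u^{b-1}(1-u)^{-1/2}$, where $b=(n-1)/2$. Its orthogonal polynomial of degree $\ell=\lceil k/4\rceil$ is $P(u)={}_2F_1(-\ell,\ell+b-\frac12;b;u)$. Let $0<u_1<\cdots<u_\ell$ be the roots, and put $A=\ell(\ell+b-\frac12)\ge\ell^2$. The coefficients of $u$ and $u^2$ give
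\[
\sum_iu_i^{-1}=\frac Ab,\qquad\sum_iu_i^{-2}\ge\frac{A^2}{b^2}-\frac{A^2}{b(b+1)}=\frac{A^2}{b^2(b+1)}.
\]
Hence
\[
u_1\le\frac{\sum_iu_i^{-1}}{\sum_iu_i^{-2}}\le\frac{b(b+1)}{A}\le\frac{4n^2}{k^2}.
\]
Put $\psi=P(u)/(u-u_1)$. Then $\psi^2$ has degree $4\ell-4\le k-1$ in $x$, and $\mathbb E[\psi^2(u-u_1)]=0$ by orthogonality. Cubature, as in Lemma~\ref{lem:kernel}, gives squares $\sigma_j\in\re[x]_{k-1}$ and unit vectors $z_j$ such that, on the sphere,
\[
\sum_j\sigma_j=1,\qquad\sum_j\sigma_j\cdot\big(\|x\|^2-(x^Tz_j)^2\big)=u_1.
\]

Apply Lemma~\ref{lem:partition} to a feasible $y$, with $t=k-1$. The matrices $X_j=\mc{L}_j(xx^T)$ are positive semidefinite and have trace $1$. Write their largest eigenvalues as $1-\rho_j^2$. Then
\[
\sum_j\lambda_j\rho_j^2\le\sum_j\lambda_j(1-z_j^TX_jz_j)\le u_1,
\]
so $\sum_j\lambda_j\rho_j\le2n/k$. Averaging \eqref{eq:gauss} over the $X_j$ completes the proof.
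\end{proof}

\section{Examples and applications}\label{sec:ex}

\begin{example}
In \cite[Example~3.1]{CNTZ}, the constraint is $x^2=1$, the polynomials are $1+\epsilon\pm x$, and both weights are $1/2$. The gap $f_{\mom}-f_{\max}$ tends to infinity as $\epsilon\to0$. Here $d=1$, and every $y\in\mathscr S_2$ satisfies $\rank M_2[y]=\rank M_1[y]$. So \eqref{eq:flatbound} gives $f_2=f_{\max}$ for every $\epsilon>0$.
\end{example}

\begin{example}
Take the polynomials $(x\pm1)^2+1$ from \cite[Example~4.3]{CNTZ}, with unit weights and the constraint $1-x^2\ge0$. Then $f=\log(x^4+4)$ and $f_{\max}=\log5$. The uniform measure on $\{\pm1\}$ shows that $f_{\mom}\ge\log9$. This gap persists under small changes of the $p_i$ and the weights, so \eqref{eq:loglin} fails on an open set of data. Since $f'(\pm1)\ne0$, Theorem~\ref{thm:finite} applies, and \eqref{eq:new} is tight at a finite order.
\end{example}

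\begin{example}
In the ABO blood group model of \cite[Section~5]{CNTZ}, the constraints are $x\ge0$ and $1-x_1-x_2-x_3\ge0$, and the polynomials are
\[
x_1(x_1+2x_3),\quad x_2(x_2+2x_3),\quad2x_1x_2,\quad x_3^2.
\]
For the data used there, the reported values of \eqref{eq:loglin} stay at $-491.8158$, while $f_{\max}=-492.5353$. For any positive weights, $f$ is a positive combination of logarithms of linear forms, and its Hessian is negative definite for $x>0$. At the maximizer only the last constraint is active, and its multiplier is $x^T\nabla f=2|a|>0$. The simplex constraints satisfy the Archimedean condition. By Theorem~\ref{thm:finite}, \eqref{eq:new} has finite convergence for all positive weights, without Lagrange multiplier expressions.
\end{example}

\begin{example}
The parameters of a latent class model \cite[Section~6.2]{CNTZ} range over a product of simplices, so the constraints are regular. The maximizers need not be isolated, and the cell probabilities vanish on parts of the boundary. Theorem~\ref{thm:rate} still bounds the error in the log-likelihood per observation by $C/k$. The constant depends only on the model, not on the sample or its size.
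\end{example}

\section{Conclusion and Discussions}\label{sec:con}

The gap of the log-linear relaxations comes from exchanging the logarithm with the expectation. The objective \eqref{eq:Lambda} removes this loss as the order grows, and it remains concave. With it, asymptotic convergence, certification by flat truncation and finite convergence hold for log-polynomial optimization under the same hypotheses as for polynomial optimization. For regular constraints, an order proportional to $1/\epsilon$ gives error at most $\epsilon|a|$ on all instances, and this order is necessary in the worst case.

These results have some limits. The relaxations need matrix logarithms, which cost more than the scalar logarithms in \eqref{eq:loglin}, and we have not tested them numerically. The constant in Theorem~\ref{thm:rate} comes from a compactness argument and is not explicit. When there are inequality constraints, our proof of the upper bound uses the products \eqref{eq:products}, and we do not know whether they can be omitted. We also do not know whether the linear dependence on $n$ in Theorem~\ref{thm:psd} is optimal.

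\end{document}
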